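# Constant Stepsize Q-learning: How Much the Table Remembers

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize $\alpha$, asynchronous Q-learning settles into a steady state in which the table depends on the trajectory that produced it. We ask how much information the table holds about that trajectory. Given the current state, its mutual information with the last $n$ transitions is exactly $nh(\alpha)$, and $h(\alpha)\le\log\frac1{1-\alpha}$ in every finite MDP. Our main result identifies the rate. If optimal returns are random, then
$$h(\alpha)=\alpha(1-\gamma p_\alpha)+o(\alpha),$$
where $\gamma$ is the discount factor and $p_\alpha$ is the probability that an update bootstraps from the entry it overwrites. Without self-loops, the table therefore stores $\alpha+o(\alpha)$ nats per transition, whatever the rewards, dynamics, behavior policy and table size. Tied actions and degenerate noise are allowed, and the diffusion limit can miss almost all of this information. We also compute how an isolated block of data is forgotten, and show that the rates of the two tables in Richardson–Romberg extrapolation add.

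## 1 Introduction

Constant stepsize Q-learning and its data stream together form a time-homogeneous Markov chain. Zhang and Xie [1] prove that this chain has a unique limit law and expand its bias in the stepsize. They remark that the limit is generally not a product measure, so the table and the data remain dependent. Their bias formula measures this dependence through conditional means.

In this paper we measure the whole dependence. *How much can an observer who reads the steady-state table exactly learn about the transitions the agent has seen?*

There are reasons to expect either extreme. An old transition has an exponentially small numerical effect, which suggests that it is forgotten. On the other hand, the data are discrete, the table is real-valued and no noise is added, so the digits might encode everything. At finite times they can (Section 5). Our results describe the steady state.

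- **A universal ceiling.** Given the later transitions, each past transition contributes the same information $h(\alpha)$, regardless of its age. For every MDP and stepsize, $h(\alpha)\le\log\frac1{1-\alpha}$.
- **The exact rate.** When optimal returns are random, $h(\alpha)=\alpha(1-\gamma p_\alpha)+o(\alpha)$. The size of the noise does not enter, and $O(\log(1/\alpha))$ bits per entry suffice to exhibit the rate.
- **Forgetting and extrapolation.** When the Gaussian limit is nondegenerate, the information about a block of transitions taken alone has an explicit limit, which decays exponentially with the block's age. For a unique optimal policy and noisy targets, running stepsizes $\alpha$ and $2\alpha$ on the same data triples the rate.

The main technical idea is that the upper bound forces the lower bound. A small information rate makes the steady state almost invariant, in total variation, under each update and its inverse. Commutators of updates act as tiny translations, and the structure of Q-learning makes them span all directions. The steady state is therefore locally spread out, which forces the information rate to match the rate of volume contraction.

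### 1.1 Related Work

**Constant stepsize analysis.** Distributional convergence and bias are studied in [1, 2, 3]. The works [4, 5] identify the limit of the rescaled steady state, and [5] covers asynchronous Q-learning with ties. These results use Wasserstein distances, under which mutual information is only lower semicontinuous. Section 5 shows that the loss in the limit is real.

**Information in learning algorithms.** Mutual information between data and output controls generalization [6]. For iterative methods it is usually bounded through injected noise [7]. Entropy is tracked through Jacobians in [8], starting from an initialization with a density. The work [9] bounds the dimension of stationary laws of SGD from above. We know of no earlier computation of the information rate of Q-learning.

**Random dynamical systems.** The quantity $h$ is a Markov version of Furstenberg entropy, whose additivity is classical [10]. Our upper bound adapts the volume argument behind the inequalities of Ruelle and Ledrappier [11, 12] to nonsmooth maps. Equality with volume contraction is classical when the stationary law has a regular density [13].

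Without a density, equality is a question about dimension. For self-similar measures, $h$ is the dimension times the contraction rate [14]. The bound of [15, Theorem 1.8] on Bernoulli convolutions thus gives the one-state, fair-coin case of our main theorem, with a better error term. Recent dimension formulas [16, 17] concern affine maps, whereas Q-learning with ties is nonlinear on the bulk of its steady state.

We borrow three standard tools: entropy between two scales [18], realization of Lie brackets by commutators [19], and the Hautus eigenvector test [20].

## 2 Preliminaries

Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$. Rewards take finitely many values in $[0,r_{\max}]$; they may be deterministic, as in [1].

Let $\mathcal X$ be the set of transitions $x=(s,a,r,s')$ with $T(r,s'\mid s,a)>0$. We write $x^-=s$, $x^+=s'$, $r(x)=r$ and $z(x)=(s,a)$, and view $x$ as a directed edge from $x^-$ to $x^+$. The optimal Q-function is $q^*$. An *optimal policy* is a deterministic policy that is greedy for $q^*$.

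**Behavior policy.** A fixed behavior policy generates transitions $x_k$, with states $s_k=x_k^-$. We write $x_{j:k}=(x_j,\dots,x_{k-1})$.

**Assumption 1.** The behavior policy gives every action positive probability, and the state chain is irreducible. The sequence $(x_k)_{k\in\mathbb Z}$ is stationary, with marginal $\mu_{\mathcal X}$.

**Q-learning.** The update is $q_{k+1}=f_{x_k}(q_k)$, where $\alpha\in(0,1)$ and
$$f_x(q)=q+\alpha\,\delta_x(q)\,e_{z(x)},\qquad \delta_x(q)=r(x)+\gamma\max_a q(x^+,a)-q(z(x)).$$
The map $f_x$ is 1-Lipschitz in the supremum norm. It changes one entry and is strictly increasing in that entry, so it is a piecewise affine homeomorphism. For $\alpha<1/2$, its inverse is $(1-2\alpha)^{-1}$-Lipschitz. Its Jacobian determinant equals almost everywhere the lower semicontinuous function
$$J_x(q)=1-\alpha+\alpha\gamma\,\mathbf 1\{x^+=x^-\text{ and }z(x)\text{ is the unique maximizer of }q(x^-,\cdot)\}.$$

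Put $f_{j:k}=f_{x_{k-1}}\circ\dots\circ f_{x_j}$. The steady-state table is
$$q_k=\lim_{j\to-\infty}f_{j:k}(y).\tag{1}$$
By Lemma 1, this limit exists and does not depend on $y$. The pair $(x_0,q_0)$ has the limit law studied in [1].

Let $p_\alpha$ be the probability that the indicator in $J_{x_0}(q_0)$ equals one. The *information rate* and the *volume contraction rate* are
$$h(\alpha)=I(q_0;x_{-1}\mid s_0),\qquad \chi(\alpha)=-\mathbb E\log J_{x_0}(q_0)=\alpha(1-\gamma p_\alpha)+O(\alpha^2).$$

Our lower bound needs some randomness.

**Assumption 2.** For every optimal policy $\pi$ and pair $z$, the discounted return obtained by starting from $z$ and then following $\pi$ is not almost surely constant.

Call a pair $z$ *noisy* if $\delta_x(q^*)\ne0$ for some $x$ with $z(x)=z$. Under $\pi$, say that $z(x)$ *reads* the pair $(x^+,\pi(x^+))$. The return minus $q^*(z)$ is the martingale sum $\sum_t\gamma^t\delta_{x_t}(q^*)$ along the trajectory of $\pi$. Assumption 2 therefore says that, under each optimal policy, every pair is connected to a noisy pair by a chain of reads. It allows ties, and deterministic moves such as wall bumps and teleports.

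**Additional notation.** Logarithms are natural and $\|\cdot\|$ is the supremum norm. Constants $C$ depend only on the MDP and the behavior policy. We write $\mu_s$ for the law of $q_0$ given $s_0=s$, and $[q]_\varepsilon$ for the half-open cube of the grid $\varepsilon\mathbb Z^d$ containing $q$. For a cube $Q$, $3Q$ is the concentric closed cube with three times its side. Finally, put $b_x=\delta_x(q^*)e_{z(x)}$ and
$$\Gamma=\sum_x\mu_{\mathcal X}(x)b_xb_x^\top,\qquad A^\pi=\sum_x\mu_{\mathcal X}(x)\,e_{z(x)}\big(\gamma e_{(x^+,\pi(x^+))}-e_{z(x)}\big)^\top .$$
The matrix $\Gamma$ is diagonal, with positive entries exactly at the noisy pairs. The matrix $A^\pi$ is Hurwitz by Gershgorin's theorem.

## 3 Main Results

Section 3.1 gives the upper bound and Section 3.2 the matching lower bound. Sections 3.3 and 3.4 treat forgetting and extrapolation.

### 3.1 Linear Growth and a Universal Ceiling

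**Theorem 1.** *Suppose Assumption 1 holds and $\alpha\in(0,1)$.*

1. *For every $n\ge1$,*
$$I(q_0;x_{-n}\mid x_{-n+1:0},s_0)=h(\alpha),\qquad I(q_0;x_{-n:0}\mid s_0)=nh(\alpha).$$
2. *The rate satisfies $h(\alpha)\le\chi(\alpha)\le\log\frac1{1-\alpha}$.*

Removing the conditioning on $s_0$ adds $I(q_0;s_0)\le\log|\mathcal S|$ to the second quantity.

The ceiling involves no mixing time, visitation probability or dimension. By Pinsker's inequality, it limits every test based on the exact table. No such test distinguishes the true last $n$ transitions from an independent path ending at the same state with advantage above $\sqrt{\frac n2\log\frac1{1-\alpha}}$. The proof is in Appendix B.

### 3.2 The Exact Rate

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. As $\alpha\to0$,*
$$h(\alpha)=\alpha(1-\gamma p_\alpha)+o(\alpha).\tag{2}$$
*Moreover, there are constants $M$ and $C$ such that, for every $\tau>0$ and all sufficiently small $\alpha$,*
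$$I\big([q_0]_{\alpha^M};x_{-n:0}\big)\ge n\chi(\alpha)-C,\qquad n=\lfloor\tau/\alpha\rfloor.\tag{3}$$

Since $q_0\to q^*$ in probability, $p_\alpha$ is usually easy to evaluate. If no optimal action has a self-loop, then $p_\alpha\to0$ and
$$h(\alpha)/\alpha\to1 .$$
If the optimal policy $\pi$ is unique, then $p_\alpha\to\mathbb P(a_0=\pi(s_0),\,s_1=s_0)$, where $a_0$ is the action in $x_0$.

The limit runs over all stepsizes, with no exceptional set. Inequality (3) shows that the rate is visible at finite precision. The proof is outlined in Section 4 and given in Appendix C.

For TD(0), the answer is complete.

**Corollary 1.** *Suppose Assumption 1 holds and $|\mathcal A|=1$. If no state is noisy, then $h(\alpha)=0$ for all $\alpha$. Otherwise, $h(\alpha)/\alpha\to1-\gamma\,\mathbb P(s_1=s_0)$.*

### 3.3 Forgetting an Isolated Block

In Theorem 1, an old transition is informative because the observer can undo the later updates. We now withhold those updates.

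Let $U\subset(0,\infty)$ be a finite union of bounded intervals $(t_1,t_2]$, and put $x_U=(x_{-k}:\alpha k\in U)$. When the optimal policy $\pi$ is unique, write $A=A^\pi$ and
$$\Sigma_U=\int_Ue^{tA}\Gamma e^{tA^\top}dt,\qquad\Sigma=\int_0^\infty e^{tA}\Gamma e^{tA^\top}dt .$$

**Theorem 3.** *Suppose Assumption 1 holds, the state chain is aperiodic, the optimal policy is unique, and $\Sigma$ is nonsingular. Then*
$$\lim_{\alpha\to0}I(q_0;x_U\mid s_0)=\frac12\log\frac{\det\Sigma}{\det(\Sigma-\Sigma_U)} .$$

The right side decays exponentially as $U$ moves into the past. It is also the value predicted by the Gaussian limit. In this setting, the low-order digits of the table give asymptotically no extra information about $x_U$. The proof is in Appendix D.

### 3.4 Richardson–Romberg Extrapolation

The extrapolation scheme of [1] maintains tables $q^{(\alpha)}$ and $q^{(2\alpha)}$ on one data stream. Although the same noise drives both, their information rates add.

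**Corollary 2.** *Suppose Assumption 1 holds, the optimal policy is unique, and every pair is noisy. For $\alpha<1/2$ and $n\ge1$,*
$$I\big(q_0^{(\alpha)},q_0^{(2\alpha)};x_{-n:0}\mid s_0\big)=n\,h_{\rm RR}(\alpha),\qquad h_{\rm RR}(\alpha)=h(\alpha)+h(2\alpha)+o(\alpha).$$

Both corollaries are proved in Appendix E.

## 4 Proof Outline

### 4.1 Proof Outline for Theorem 1

The updates are invertible, so the chain rule splits the information into $n$ equal terms. By stationarity, the information that a rounded table gains about the data is at most the information it loses about its earlier value. A volume count bounds this loss by $n\chi+d\log3$.

### 4.2 Proof Outline for Theorem 2

We assume the hypotheses of Theorem 2 and take $\alpha\le1/4$. A *word* from $s$ to $s'$ is a walk in the transition graph that may traverse edges in either direction. It acts on tables by applying $f_x$ for each forward traversal of $x$ and $f_x^{-1}$ for each backward one. Theorem 1 implies that short words almost preserve the steady state.

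**Proposition 1.** *Let $g_1,\dots,g_K$ be words from $s$ to $s'$ of length at most $\ell$, and let $E$ be a Borel set. If no point lies in more than $K_0$ of the sets $g_jE$, then*
$$\mu_s(E)\le K_0/K+C\ell\sqrt\alpha .$$

Next we show that short words act affinely on typical tables, even when optimal actions are tied.

**Proposition 2.** *There are sets $\mathcal R_\pi$, indexed by optimal policies and depending on $\alpha$, with $\mathbb P(q_0\in\bigcup_\pi\mathcal R_\pi)\to1$. For small $\alpha$, every $q\in\mathcal R_\pi$ has the following properties:*

1. *$\|q-q^*\|\le\alpha^{1/3}$;*
2. *$\pi$ is greedy for $q$, with margin at least $\alpha^2$;*
3. *$\pi$ is greedy for $g(q)$, for every word $g$ of length at most $\alpha^{-1/20}$.*

Where $\pi$ is greedy, $f_x(q)=q+\alpha X_x(q)$ with
$$X_x(q)=\big(r(x)+\gamma q(x^+,\pi(x^+))-q(z(x))\big)e_{z(x)} .$$
We identify an affine field $X(q)=Aq+b$ with the matrix $\left(\begin{smallmatrix}A&b\\0&0\end{smallmatrix}\right)$. The matrix commutator is then $[X,X'](q)=AX'(q)-A'X(q)$.

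Updates must follow a path, so we can only use the fields of closed walks. A *circulation* is a vector $\omega\in\mathbb R^{\mathcal X}$ with equal inflow and outflow at each state. Put $X_\omega=\sum_x\omega(x)X_x$, and let $\mathfrak g$ be the Lie algebra generated by these fields.

**Proposition 3.** *For every optimal policy $\pi$, $\{X(q^*):X\in\mathfrak g\}=\mathbb R^d$.*

We realize a basis of brackets by short words that all translate by the same order $\alpha^M$. Proposition 1 then shows that the steady state has nearly full entropy between two scales.

**Proposition 4.** *There are constants $M\ge3$ and $C$ such that, for every integer $L\ge1$ and all sufficiently small $\alpha$,*
$$H\big([q_0]_\varepsilon\,\big|\,[q_0]_{L\varepsilon}\big)\ge d\log L-C,\qquad\varepsilon=\alpha^M .$$

This lets us reverse the volume count of Theorem 1.

## 5 Examples

**One state.** Take one state, one action and fair $\{0,1\}$ rewards. Then $q_{k+1}=\lambda q_k+\alpha r_k$ with $\lambda=1-(1-\gamma)\alpha$.

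Suppose $\lambda$ is rational and the recursion starts from zero. No nonzero polynomial with coefficients in $\{0,\pm1\}$ vanishes at $\lambda$, so the $n$th iterate determines all $n$ rewards. It holds $n\log2$ nats, however small $\alpha$ is. In steady state, the rate is only $(1-\gamma)\alpha+o(\alpha)$.

**Parallel corridors.** Take one action. From a hub, the agent enters one of $m\ge2$ corridors uniformly at random, walks through its $\ell$ states, and returns. The reward is one at the first state of the first corridor and zero elsewhere. The hub is noisy and there are no self-loops, so $h(\alpha)/\alpha\to1$.

The Gaussian limit gives a different answer. Its noise enters only at the hub, and $A$ commutes with permutations of the corridors. It therefore lives on the $(\ell+1)$-dimensional subspace $\mathcal V$ of symmetric tables. Its information about the driving noise grows at rate
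$$-\operatorname{tr}(A|_{\mathcal V})=\frac{1+\ell/m}{1+\ell},$$
which can be arbitrarily small. The diffusion limit can thus miss almost all of the stored information.

Duplicating the action creates a tie at every state and doubles the table. By Theorem 2, the rate is still $\alpha+o(\alpha)$.

## 6 Conclusions

When optimal returns are random, the steady-state table stores information at the rate at which the updates contract volume, to leading order in the stepsize. Apart from self-loops, that rate depends on the stepsize alone.

Three questions remain open here. We have not determined the rate when some optimal returns are random and others are deterministic. We have not evaluated the constant $I(q_0;s_0)$. Finally, for table-dependent policies such as $\varepsilon$-greedy, later actions also reveal the table, and our identities would need an additional term.

## References

1. Y. Zhang, Q. Xie. Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884.
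2. P. Amortila, D. Precup, P. Panangaden, M. Bellemare. A distributional analysis of sampling-based reinforcement learning algorithms. arXiv:2003.12239.
3. D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
4. Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.
5. Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.
6. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
7. A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.
8. D. Duvenaud, D. Maclaurin, R. Adams. Early stopping as nonparametric variational inference. AISTATS, 2016.
9. A. Camuto et al. Fractal structure and generalization properties of stochastic optimization algorithms. NeurIPS, 2021.
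10. V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
11. D. Ruelle. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.*, 1978.
12. F. Ledrappier. Quelques propriétés des exposants caractéristiques. *École d'Été de Saint-Flour XII*, 1984.
13. P. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields*, 1989.
14. D.-J. Feng, H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*, 2009.
15. V. Kleptsyn, M. Pollicott, P. Vytnova. Uniform lower bounds on the dimension of Bernoulli convolutions. arXiv:2102.07714.
16. S. Kittle, C. Kogler. The exact overlaps conjecture for self-similar measures on the real line. arXiv:2610.10511.
17. J. Li, W. Pan, Z. Zhang. Dimension of affine iterated function systems on $\mathbb R^d$. arXiv:2610.15485.
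18. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 2014.
19. A. Nagel, E. Stein, S. Wainger. Balls and metrics defined by vector fields I. *Acta Math.*, 1985.
20. M. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 1969.
21. H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.

## A The Steady State and Its Diffusion Limit

The two lemmas here use only Assumption 1. They are versions of known facts [1, 5, 21], proved in the form we need.

**Lemma 1.** *For $\alpha\in(0,1)$, the limit (1) exists almost surely and does not depend on $y$. Moreover, $\mathbb E\|q_0-q^*\|\le C\sqrt\alpha$.*

*Proof.* Let $\Lambda_{j:k}$ be the Lipschitz constant of $f_{j:k}$. Two tables at distance $w$ remain within distance $w$. Any entry that has been updated at least once differs by at most $(1-\alpha+\alpha\gamma)w$.

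Choose $\ell$ so that, from every state, $\ell$ steps visit all pairs with probability at least $1/2$. Splitting time into blocks of length $\ell$ gives
$$\mathbb E[\Lambda_{j:k}\mid x_i,\ i<j]\le2e^{-\kappa\alpha(k-j)},\qquad\kappa=\frac{1-\gamma}{2\ell}.\tag{4}$$
Hence $\Lambda_{j:k}\downarrow0$ almost surely as $j\to-\infty$. The cube $[0,r_{\max}/(1-\gamma)]^d$ is invariant, so its images under $f_{j:k}$ are nested and shrink to a point. This proves the first claim.

By the Bellman equation, the $b_{x_k}$ are martingale differences. Thus
$$\zeta_k=\alpha\sum_{j\ge0}(1-\alpha)^jb_{x_{k-1-j}}$$
is bounded and satisfies $\mathbb E\|\zeta_k\|\le C\sqrt\alpha$. Put $y_k=q^*+\zeta_k$. Since $\delta_x$ is 2-Lipschitz, $\|f_{x_k}(y_k)-y_{k+1}\|\le3\alpha\|\zeta_k\|$. Telescoping gives
$$\|q_0-y_0\|\le3\alpha\sum_{k\ge1}\Lambda_{-k+1:0}\|\zeta_{-k}\| .$$
Take expectations and apply (4). ∎

Define
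$$Y^\alpha_t=\frac{q_{\lfloor t/\alpha\rfloor}-q^*}{\sqrt\alpha},\qquad W_t^\alpha=\sqrt\alpha\sum_{0\le k<\lfloor t/\alpha\rfloor}b_{x_k}.$$
Let $\mathcal A^*(s)$ be the set of optimal actions at $s$, and put
$$G_x(y)=\Big(\gamma\max_{a\in\mathcal A^*(x^+)}y(x^+,a)-y(z(x))\Big)e_{z(x)},\qquad G=\sum_x\mu_{\mathcal X}(x)G_x .$$
For each $y$, $G(y)=A^\pi y$ for some optimal policy $\pi$.

**Lemma 2.** *Every sequence $\alpha\to0$ has a subsequence along which $(Y^\alpha,W^\alpha)$ converges in law, uniformly on compact time intervals, to a solution of*
$$Y_t=Y_0+\int_0^tG(Y_u)\,du+W_t.\tag{5}$$
*Here $W$ is a Brownian motion with covariance $\Gamma$, independent of $Y_0$, and $Y_t$ has the law of $Y_0$ for all $t$. If the optimal policy is unique, then $Y_0\sim N(0,\Sigma)$.*

*Proof.* Lemma 1 makes $Y_0^\alpha$ tight. Given $s_0$, the process $W^\alpha$ is independent of $q_0$. By the martingale functional central limit theorem, it converges to $W$ for each value of $s_0$. The counts $\alpha\#\{0\le k<\lfloor t/\alpha\rfloor:x_k=x\}$ converge in probability to $t\mu_{\mathcal X}(x)$, locally uniformly. Pass to a subsequence and a Skorokhod representation in which all these convergences are almost sure.

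One step from $Y^\alpha=y$ adds $\sqrt\alpha\,b_x+\alpha G_x^\alpha(y)$, where
$$G_x^\alpha(y)=\alpha^{-1/2}\big(\delta_x(q^*+\sqrt\alpha y)-\delta_x(q^*)\big)e_{z(x)}.$$
This function is 2-Lipschitz and vanishes at zero. It equals $G_x$ on any given bounded set once $\alpha$ is small.

By Gronwall's inequality, $Y^\alpha$ is bounded on compact intervals. There $Y^\alpha-W^\alpha$ is uniformly Lipschitz up to an $O(\alpha)$ error. By the convergence of the counts, every limit point solves (5), whose solution is unique. Stationarity passes to the limit. For a unique optimal policy, (5) is an Ornstein–Uhlenbeck equation with unique invariant law $N(0,\Sigma)$. ∎

## B Proof of Theorem 1

**Part 1.** Given $(x_{-n+1:0},s_0)$, the tables $q_0$ and $q_{-n+1}$ determine each other, and $s_{-n+1}$ is known. Given $s_{-n+1}$, the pair $(q_{-n+1},x_{-n})$ is independent of the later transitions. Hence
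$$I(q_0;x_{-n}\mid x_{-n+1:0},s_0)=I(q_{-n+1};x_{-n}\mid s_{-n+1})=h .$$
The chain rule gives the second identity.

**Part 2.** Fix $n$, and write $\mathbf x=x_{0:n}$ and $\Phi=f_{0:n}$. Stationarity and the Markov property give
$$H([q_n]_\varepsilon\mid s_n)=H([q_0]_\varepsilon\mid s_0)=H([q_0]_\varepsilon\mid\mathbf x).$$
Therefore
$$I([q_n]_\varepsilon;\mathbf x\mid s_n)=H([q_0]_\varepsilon\mid\mathbf x)-H([q_n]_\varepsilon\mid\mathbf x)\le H\big([q_0]_\varepsilon\,\big|\,[q_n]_\varepsilon,\mathbf x\big).$$

Condition on $\mathbf x$ and on $[q_n]_\varepsilon=Q$. Since $\Phi$ is 1-Lipschitz and injective, the possible cubes $Q'=[q_0]_\varepsilon$ have disjoint images inside $3Q$. The weights $\operatorname{vol}\Phi(Q')/(3\varepsilon)^d$ thus sum to at most one. Gibbs' inequality yields
$$I([q_n]_\varepsilon;\mathbf x\mid s_n)\le d\log3-\mathbb E\log\frac{\operatorname{vol}\Phi([q_0]_\varepsilon)}{\varepsilon^d}.\tag{6}$$
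The last fraction is the average over $[q_0]_\varepsilon$ of
$$J_\Phi(y)=\prod_{k=0}^{n-1}J_{x_k}(f_{0:k}(y)).$$
This function is lower semicontinuous, lies in $[(1-\alpha)^n,1]$, and satisfies $\mathbb E\log J_\Phi(q_0)=-n\chi$.

Let $\varepsilon=2^{-j}\to0$. The left side of (6) increases to $nh$. By Fatou's lemma, the upper limit of the right side is at most $d\log3+n\chi$. Dividing by $n$ and letting $n\to\infty$ gives $h\le\chi$. Finally, $J_x\ge1-\alpha$ gives the last inequality. ∎

## C Proof of Theorem 2

### C.1 Step 1: Almost Invariance

*Proof of Proposition 1.* Given $x_0=x$, the table $q_1$ has law $(f_x)_\#\mu_{x^-}$. Hence
$$h=\sum_x\mu_{\mathcal X}(x)\,\mathrm{KL}\big((f_x)_\#\mu_{x^-}\,\big\|\,\mu_{x^+}\big).$$
Theorem 1 and Pinsker's inequality give $|\mu_{x^+}(f_xE)-\mu_{x^-}(E)|\le C\sqrt\alpha$ for every Borel set $E$. Since $f_x$ is a bijection, the same bound holds for a backward traversal. Thus $\mu_s(E)\le\mu_{s'}(g_jE)+C\ell\sqrt\alpha$ for each $j$. Average over $j$. ∎

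### C.2 Step 2: Staying Away from Ties

Put $D_z(q)=\max\{|\delta_x(q)|:z(x)=z\}$.

**Lemma 3.** *For every pair $z$, $\mathbb P(D_z(q_0)<\alpha^{2/3})\to0$.*

*Proof.* For noisy $z$, this follows from Lemma 1. Suppose $z$ is not noisy. With probability tending to one, $D_z(q_0)\ge\sqrt\alpha\,|G(Y_0^\alpha)(z)|$. It therefore suffices to show that $\mathbb P(G(Y_0)(z)=0)=0$ for every limit in Lemma 2. By stationarity, it is enough to prove that, for each optimal $\pi$, the set
$$\mathcal N=\{t\in[0,1]:G(Y_t)=A^\pi Y_t,\ (A^\pi Y_t)(z)=0\}$$
is almost surely Lebesgue null.

Let $j\ge1$ be the length of a shortest chain of reads from $z$ to a noisy pair, and put $\theta_i=e_z^\top(A^\pi)^i$. For $i<j$, the row vector $\theta_i$ vanishes on the noisy pairs. Hence $\theta_iY_t$ is continuously differentiable, and its derivative on $\mathcal N$ is $\theta_{i+1}Y_t$.

The derivative of a function vanishes almost everywhere on its zero set. Starting from $\theta_1Y=0$ on $\mathcal N$, induction gives $\theta_jY=0$ almost everywhere on $\mathcal N$.

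At the end of a shortest chain, the entry of $\theta_j$ is a nonempty sum of products of positive off-diagonal entries of $A^\pi$. Thus $\theta_j\Gamma\theta_j^\top>0$, and $\theta_jY$ is a continuous semimartingale whose quadratic variation is a positive multiple of $t$. By the occupation time formula, its zero set is null. ∎

*Proof of Proposition 2.* Let $\mathcal R_\pi$ consist of the tables $q$ for which $\pi$ is greedy and

- (a) $\|q-q^*\|\le\alpha^{1/3}$;
- (b) $D_z(q)\ge\alpha^{2/3}$ for all $z$;
- (c) $|q(z)-q(z')|\ge\alpha^{9/10}\max\{D_z(q),D_{z'}(q)\}$ for all distinct pairs $z,z'$ at the same state.

Properties 1 and 2 are immediate. On bounded sets, each $f_x^{\pm1}$ moves a table by $O(\alpha)$. A word of length at most $\alpha^{-1/20}$ therefore moves $q$ by $O(\alpha^{19/20})$. By (b), each $D_z$ stays below $2D_z(q)$ along the word, so entry $z$ moves by at most $2\alpha^{19/20}D_z(q)$. By (c), no two entries at a state change order. This proves property 3.

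Conditions (a) and (b) hold with probability tending to one, by Lemmas 1 and 3. For small $\alpha$, (a) implies that every greedy policy is optimal. It remains to check (c).

Fix a transition $x$ and a pair $z'\ne z(x)$ at the state $x^-$. Put
$$\psi(q)=\frac{q(z(x))-q(z')}{\delta_x(q)},\qquad E=\big\{\|q-q^*\|\le1,\ |\delta_x(q)|\ge\alpha^{2/3},\ |\psi(q)|\le\alpha^{9/10}\big\}.$$
If (a) and (b) hold but (c) fails, then $q$ lies in one of these finitely many sets. So it suffices to show that $\mu_s(E)\to0$ for every $s$.

Fix an integer $K$ and put $N=\lceil\alpha^{-1/5}\rceil$. For $1\le j\le K$, let $g_j$ follow a shortest directed path from $s$ to $x^-$ and then go $jN$ times around a simple directed cycle beginning with $x$.

Along these words, a table in $E$ moves by $O(K\alpha^{4/5})$, so $\delta_x$ changes by a factor $1+o(1)$. The only steps that change an entry at $x^-$ are the $jN$ traversals of $x$. Each adds $\alpha\delta_x$ to entry $z(x)$. Hence, uniformly on $E$,
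$$\psi(g_jq)=N\alpha\,(j+o(1)).$$
The sets $g_jE$ are thus disjoint for small $\alpha$. Proposition 1 gives $\mu_s(E)\le1/K+O(K\alpha^{3/10})$. Let $\alpha\to0$ and then $K\to\infty$. ∎

### C.3 Step 3: Brackets Span All Directions

*Proof of Proposition 3.* Write $\mathfrak g(q)=\{X(q):X\in\mathfrak g\}$. Once $\pi$ is fixed, $\mathfrak g$ depends on the kernel only through its support. We use this freedom to break symmetries such as those between the corridors in Section 5.

**A generic kernel.** A *routing* consists of a set $Z$ of pairs and a transition $x_s$ leaving each state $s$. Given a kernel $T'$ with the same support as $T$, it defines a Markov chain. At $s$, the chain draws its transition from $T'(\cdot\mid z(x_s))$ if $z(x_s)\in Z$, and takes $x_s$ otherwise.

Consider the routings whose chain has a unique closed class, a property that does not depend on $T'$. Let $\omega$ be the stationary law of the transitions, and let $\omega(y)$ be the mass of the pair $y$. Each difference $\omega(y)-\omega(y')$ is a rational function of $T'$, and there are finitely many of them. Choose $T'$ close to $T$ such that none of them vanishes at $T'$ unless it vanishes identically.

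Let $q'$ be the Q-function of $\pi$ under $T'$, and put
$$Z'=\{z(x):X_x(q')\ne0\},\qquad V=\mathfrak g(q').$$
For $T'$ close enough to $T$, the set $Z'$ contains every noisy pair.

**Reduction to $q'$.** Let $\omega'$ be the stationary transition law under $T'$ and the behavior policy. The field $X_{\omega'}$ vanishes at $q'$ and has a Hurwitz linear part. Its flow therefore carries $q^*$ arbitrarily close to $q'$. Conjugation by $e^{tX_{\omega'}}$ preserves $\mathfrak g$, so $\dim\mathfrak g(q)$ is constant along the flow. Since full rank is an open condition, it suffices to prove $V=\mathbb R^d$.

**Noisy directions.** Let $\theta\in V^\perp$. The function $x\mapsto\theta\cdot X_x(q')$ is orthogonal to all circulations, so it equals $\phi(x^-)-\phi(x^+)$ for some function $\phi$ on states. Average over the transitions leaving a state, using $T'$ and the behavior policy. The Bellman equation for $q'$ shows that $\phi$ is harmonic, and irreducibility makes it constant. Hence $\theta\cdot X_x(q')=0$ for all $x$. The set
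$$\mathcal K=\{z:e_z\in V\}$$
therefore contains $Z'$.

**The remaining directions.** Suppose $\mathcal K$ omits a pair. By Assumption 2, there is a transition $x$ with $z(x)\notin\mathcal K$ and $o:=(x^+,\pi(x^+))\in\mathcal K$.

Define a routing with $Z=Z'$. At $x^-$ choose $x$, and at every other state choose the first edge of a shortest path to $x^-$. There is a unique closed class, and its stationary circulation satisfies $\omega(x)>0$.

We have $X_\omega(q')=0$. Indeed, pairs in $Z'$ contribute zero by the Bellman equation, and the others contribute zero by definition. If $A_\omega$ is the linear part of $X_\omega$, then $[X_\omega,X](q')=A_\omega X(q')$ for all $X\in\mathfrak g$. Thus $A_\omega V\subset V$.

A pair $y\notin\mathcal K$ with $\omega(y)>0$ uses a single transition under this routing. Call the pair read through that transition its *parent*. Let $\mathcal T$ consist of those $y$ whose successive parents reach $o$ while passing only through such pairs. Then $\mathcal T\cup\{o\}$ is a tree rooted at $o$, and $z(x)\in\mathcal T$. For $y\in\mathcal T\cup\{o\}$,
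$$A_\omega e_y\equiv-\omega(y)e_y+\gamma\sum_{y'\text{ child of }y}\omega(y')e_{y'}\pmod{\operatorname{span}\{e_z:z\in\mathcal K\}}.\tag{7}$$

We claim that $\omega(y)\ne\omega(y')$ for distinct $y,y'\in\mathcal T$ when neither is an ancestor of the other. In the support of $\omega$, take a shortest directed walk from $x^+$ that ends with the transition of $y$ or of $y'$, say $y$. Continue through the ancestors of $y$ in $\mathcal T$, back to $x^+$. This closed walk uses $y$ and avoids $y'$.

Add its edge counts to $\omega$ and normalize. The result is the stationary law of the same routing under another kernel with the same support. Hence $\omega(y)-\omega(y')$ does not vanish identically, and the claim follows from the choice of $T'$.

Let $\Theta$ be the space of restrictions to $\mathcal T$ of vectors in $V^\perp$. It is nonzero because $e_{z(x)}\notin V$. By (7), $A_\omega^\top$ induces a triangular operator on $\mathbb R^{\mathcal T}$ that preserves $\Theta$. So $\Theta$ contains an eigenvector $\theta$, with eigenvalue $\lambda$. Using also $A_\omega e_o\in V$, we obtain
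$$(\lambda+\omega(y))\theta(y)=\gamma\sum_{y'\text{ child of }y}\omega(y')\theta(y')\quad(y\in\mathcal T),\qquad\sum_{y'\text{ child of }o}\omega(y')\theta(y')=0.\tag{8}$$

If $y$ is in the support of $\theta$ and none of its descendants is, then $\lambda=-\omega(y)$. By the claim there is only one such $y$, so the support lies on a single path to $o$. The first equation in (8) makes $\theta$ nonzero along this whole path, up to the child of $o$. This contradicts the second equation. Hence $V=\mathbb R^d$. ∎

### C.4 Step 4: Entropy Between Two Scales

*Proof of Proposition 4.* Fix a state $s$ and an optimal policy $\pi$. For a directed closed walk $c$ at $s$, let $X_c$ be the sum of $X_x$ over its edges.

Directed cycles span the circulations of a strongly connected graph, and each cycle is a difference of two closed walks at $s$. So the $X_c$ span the fields $X_\omega$. By Proposition 3, there is an $m_0$ such that the nested brackets
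$$[X_{c_1},[X_{c_2},\dots,X_{c_m}]],\qquad m\le m_0,$$
span $\mathbb R^d$ at $q^*$. Choose one $m_0$ for all $s$ and $\pi$, and put $M=20m_0$.

The field $\bar X=X_{\mu_{\mathcal X}}$ vanishes at $q^*$, so $[\bar X,B](q^*)=A^\pi B(q^*)$ for every affine field $B$. Apply this identity $M$ times and expand $\bar X$ in the $X_c$. Since $A^\pi$ is invertible, there are nested brackets $B_1,\dots,B_d$, with lengths in $(M,M+m_0]$, such that the vectors $v_i=B_i(q^*)$ form a basis.

**Realizing the brackets.** Associate a matrix with each word by replacing $f_x$ with $I+\alpha X_x$. If $t=N\alpha$ is small, the word that goes $N$ times around $c$ has matrix $I+tX_c+O(t^2)$. If $g=I+tX+O(t^2)$ and $g'=I+t^jX'+O(t^{j+1})$, then
$$gg'g^{-1}g'^{-1}=I+[g-I,g'-I]\,g^{-1}g'^{-1}=I+t^{j+1}[X,X']+O(t^{j+2}).$$
By induction, a nested bracket $B$ of length $m$ has a word from $s$ to $s$, of length $O(N)$, with matrix $I+t^mB+O(t^{m+1})$.

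For a bracket $B_i$ of length $m$, take $N=\lceil\alpha^{M/m-1}\rceil$. Then $N=O(\alpha^{-1/21})$ and $t^m=\varepsilon(1+o(1))$, where $\varepsilon=\alpha^M$. Call the resulting word $g_i$.

Fix $L$. For $k\in\{0,\dots,L-1\}^d$, the word $g^k=g_1^{k_1}\cdots g_d^{k_d}$ has length at most $\alpha^{-1/20}$ once $\alpha$ is small. Proposition 2, applied to its prefixes, shows that it acts on $\mathcal R_\pi$ by its matrix. Hence, uniformly in $k$ and $q\in\mathcal R_\pi$,
$$g^k(q)=q+\varepsilon\Big(\sum_ik_iv_i+o(1)\Big).\tag{9}$$

**Bounding the entropy.** In each $L\varepsilon$-cube, select an $\varepsilon$-cube of largest probability under the law of $q_0$. Let $E$ be the union of the selected cubes. By Jensen's inequality,
$$H\big([q_0]_\varepsilon\mid[q_0]_{L\varepsilon}\big)\ge-\log\mathbb P(q_0\in E).\tag{10}$$

If $y\in g^k(E\cap\mathcal R_\pi)$, then by (9) the point $y-\varepsilon\sum_ik_iv_i$ is within $\varepsilon$ of a selected cube. Only $C$ selected cubes are close enough to $y$, because all these points lie within $CL\varepsilon$ of $y$. Each selected cube accounts for at most $C$ values of $k$, because the $v_i$ form a basis.

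The sets $g^k(E\cap\mathcal R_\pi)$ therefore overlap at most $C$ times, with $C$ independent of $L$. Proposition 1 gives
$$\mu_s(E\cap\mathcal R_\pi)\le CL^{-d}+C\alpha^{9/20}.$$
Sum over $\pi$, average over $s$, and use Proposition 2. This gives $\mathbb P(q_0\in E)\le CL^{-d}+o(1)$, and (10) completes the proof. ∎

### C.5 Step 5: Reversing the Volume Count

Fix $\tau>0$ and an integer $L\ge e^{3\tau}$. Put $n=\lfloor\tau/\alpha\rfloor$, $\varepsilon=\alpha^M$, $\mathbf x=x_{0:n}$, $\Phi=f_{0:n}$ and $Q=[q_0]_{L\varepsilon}$.

For small $\alpha$, the map $\Phi^{-1}$ is $L$-Lipschitz. Every $\varepsilon$-cube that meets $\Phi(Q)$ thus lies in $\Phi(3Q)$. There are at most $(3L)^d\sup_{3Q}J_\Phi$ such cubes, so
$$H([q_n]_\varepsilon\mid\mathbf x)\le H([q_0]_{L\varepsilon})+d\log(3L)+\mathbb E\log\sup_{3Q}J_\Phi.\tag{11}$$

For $y\in3Q$, we have $\|f_{0:k}(y)-q_k\|\le2L\varepsilon=o(\alpha^2)$. If $q_k\in\bigcup_\pi\mathcal R_\pi$, the margin in Proposition 2 gives $J_{x_k}(f_{0:k}(y))=J_{x_k}(q_k)$. Otherwise, the ratio of these two numbers is at most $(1-\alpha)^{-1}$. Hence
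$$\mathbb E\log\sup_{3Q}J_\Phi\le-n\chi+n\log\tfrac1{1-\alpha}\;\mathbb P\Big(q_0\notin\bigcup_\pi\mathcal R_\pi\Big)=-n\chi+o(1).$$

Subtract (11) from $H([q_n]_\varepsilon)=H([q_0]_\varepsilon)$ and apply Proposition 4:
$$I([q_n]_\varepsilon;\mathbf x)\ge H\big([q_0]_\varepsilon\mid[q_0]_{L\varepsilon}\big)-d\log(3L)+n\chi-o(1)\ge n\chi-C .$$
The constant does not depend on $\tau$, so stationarity gives (3).

By Theorem 1, the left side is at most $nh+\log|\mathcal S|$. Thus $\limsup_{\alpha\to0}(\chi-h)/\alpha\le C/\tau$. Letting $\tau\to\infty$ and using $h\le\chi$ proves (2). ∎

## D Proof of Theorem 3

Choose $\tau$ with $U\subset(0,\tau]$. Put $U'=(0,\tau]\setminus U$, $n=\lfloor\tau/\alpha\rfloor$ and
$$\xi_U=\sqrt\alpha\sum_{\alpha k\in U}e^{\alpha kA}b_{x_{-k}},$$
and define $\xi_{U'}$ likewise. Lemma 2, shifted in time, and summation by parts give
$$(Y_0^\alpha,\xi_U,\xi_{U'})\Rightarrow(Z+Z_U+Z_{U'},Z_U,Z_{U'}).\tag{12}$$
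Here $Z,Z_U,Z_{U'}$ are independent centered Gaussians with covariances $e^{\tau A}\Sigma e^{\tau A^\top}$, $\Sigma_U$ and $\Sigma_{U'}$. These covariances sum to $\Sigma$.

Let $\sigma$ list the states at the endpoints of the blocks that make up $x_U$ and $x_{U'}$, including $s_0$. We claim that (12) also holds conditionally on each value of $\sigma$.

To see this, condition on all transitions outside windows of $w$ steps on either side of the endpoint times. The updates are 1-Lipschitz and move the table by $O(\alpha)$, so the triple in (12) is then determined up to $O(w\sqrt\alpha)$. By aperiodicity, the conditional law of $\sigma$ tends uniformly to a product of stationary laws as $w\to\infty$. Letting $\alpha\to0$ and then $w\to\infty$ proves the claim.

Given $\sigma$, the blocks $x_U$ and $x_{U'}$ are independent. Theorem 1 and the chain rule give
$$n\chi\ge I(q_0;x_U,x_{U'}\mid s_0)\ge I(q_0;x_U\mid s_0)+I(q_0,x_U;x_{U'}\mid\sigma).\tag{13}$$
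By data processing, the last two terms are at least $I(Y_0^\alpha;\xi_U\mid s_0)$ and $I(Y_0^\alpha-\xi_U;\xi_{U'}\mid\sigma)$. Mutual information is lower semicontinuous under weak convergence. Their lower limits are therefore at least
$$\frac12\log\frac{\det\Sigma}{\det(\Sigma-\Sigma_U)}\qquad\text{and}\qquad\frac12\log\frac{\det(\Sigma-\Sigma_U)}{\det(e^{\tau A}\Sigma e^{\tau A^\top})},$$
respectively. These two numbers sum to $-\tau\operatorname{tr}A$.

Since $-\operatorname{tr}A=1-\gamma\lim p_\alpha$, the left side of (13) tends to the same value. Both terms on the right must therefore converge to their lower bounds. ∎

## E Proofs of the Corollaries

*Proof of Corollary 1.* If no state is noisy, every $f_x$ fixes $q^*$. Then $q_0=q^*$ by (1), and $h=0$. Otherwise, irreducibility gives Assumption 2. With one action, $p_\alpha=\mathbb P(s_1=s_0)$, so Theorem 2 applies. ∎

*Proof of Corollary 2.* The joint update on $\mathbb R^{2d}$ is a 1-Lipschitz piecewise affine homeomorphism. Its Jacobian is the product of the two Jacobians. Appendix B therefore gives linear growth and $h_{\rm RR}\le\chi(\alpha)+\chi(2\alpha)$, and Proposition 1 follows as before.

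The optimal policy is unique, so the conclusions of Proposition 2 hold for both tables whenever both are within $\alpha^{1/3}$ of $q^*$. By Lemma 1, this event has probability tending to one.

The joint fields are $(X_\omega,2X_\omega)$. Since every pair is noisy, the harmonic function argument of Step 3, with $T'=T$, shows that the vectors $X_\omega(q^*)$ span $\mathbb R^d$. At $(q^*,q^*)$, the joint fields thus give all vectors $(v,2v)$. Their brackets with the joint mean field give all vectors $(Av,4Av)$. Together these span $\mathbb R^{2d}$, which replaces Proposition 3.

Steps 4 and 5 now apply in dimension $2d$, with the invertible matrix $\operatorname{diag}(A,2A)$ in place of $A^\pi$ and with $L\ge e^{5\tau}$. They give $h_{\rm RR}=\chi(\alpha)+\chi(2\alpha)+o(\alpha)$. Theorem 2, applied to each table, completes the proof. ∎
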